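\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{The Optimal Interaction Condition for\\ Uniform Estimation Beyond the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a statistic of $n$ independent observations has small first and mixed second
derivatives, its estimation error, uniform over a class of functions, is known
to be bounded by a multiple of the Gaussian average of the class. We replace
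the second order hypothesis by a weaker one, and obtain the bound with
Rademacher averages and arbitrary penalties. The new condition is also
necessary: for every statistic it determines the best multiple up to a
universal constant, and up to a factor of order $\sqrt{\ln n}$ if penalties are
excluded. In particular interactions can be measured in operator norm. We also
show that a pointwise relaxation suggested by Maurer fails, by a factor whose
exact order is $n^{1/4}$.
\end{abstract}

\section{Introduction}

Consider independent observations $\X=(X_1,\dots,X_n)$ in a space
$\mathcal{X}$, a finite class $\F$ of functions $f:\mathcal{X}\to[0,1]$, and a
statistic $\Phi:[0,1]^n\to\R$. A learner who selects $f$ by minimizing
$\Phi(f(\X))=\Phi(f(X_1),\dots,f(X_n))$ needs an upper bound on
\[
\Psi(\X)=\max_{f\in\F}Z_f,\qquad\text{where }\;
Z_f=\E\Phi(f(\X'))-\Phi(f(\X))
\]
and $\X'$ is an independent copy of $\X$. If $\Phi$ is $L$-Lipschitz in each
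argument, the bounded difference inequality controls $\Psi-\E\Psi$, so the real
problem is to bound $\E\Psi$. The usual yardsticks are the Rademacher and
Gaussian averages
\[
R(T)=\E\max_{t\in T}\langle\epsilon,t\rangle,\qquad
G(T)=\E\max_{t\in T}\langle\gamma,t\rangle
\]
of the set $T=\F(\X)=\{f(\X):f\in\F\}$. Here $\epsilon$ is a vector of
independent uniform signs and $\gamma$ is a standard normal vector. Always
$R\le\sqrt{\pi/2}\,G$, while $G$ may exceed $R$ by a factor of order
$\sqrt{\ln n}$. For the arithmetic mean one has $\E\Psi\le(2/n)\E R(\F(\X))$
(see Bartlett and Mendelson 2002).\bigskip

Maurer (2015) extended this to twice differentiable $\Phi$, proving that
\begin{equation}
\E\Psi\le c\,(L+M)\,\E G(\F(\X)),\qquad
M^2=\sum_k\Big\|\sum_{l:l\ne k}(\partial_{lk}\Phi)^2\Big\|_\infty ,
\label{maurer}
\end{equation}
with a universal constant $c$. He suggested, in his Remark 3, that the supremum
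norm might be moved outside both sums. The closest later result is that of
Maurer and Pontil (2019), which also covers vector valued classes:
\begin{equation}
\E\Psi\le\sqrt{2\pi}\,(2L+J)\,\E G(\F(\X)),\qquad
J=n\max_{k\ne l}\sup\frac{D^l_{zz'}D^k_{yy'}\Phi(s)}{\|y-y'\|}.
\label{mp}
\end{equation}
Here $D^k_{yy'}$ takes the difference between the values obtained with $y$ and
with $y'$ as the $k$-th argument, and the supremum is over $s,z,z'$ and
$y\ne y'$.

For a typical class the averages are of order $\sqrt n$, and one wants the
factor in front of them to be of order $1/n$. Both results deliver this when
the interactions are spread evenly over all pairs of arguments, as in a
U-statistic. But already for $\Phi(s)=n^{-1}\sum_k s_ks_{k+1}$ we find $M$ of
order $n^{-1/2}$ and $J=1$, and neither bound tends to zero. Which property of
$\Phi$ is really needed?\bigskip

We answer this question. Split the arguments into two groups. Move the first
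group from one deterministic position to another, and fill the second group
with independent random variables. Let $I$ be the largest possible subgaussian
constant of the resulting change of $\Phi$, per unit of euclidean displacement.
We prove that
\[
\E\Psi\le c\,(L+I)\,\E R(\F(\X)),\qquad\text{and}\qquad I\le\min\{M/2,\;J/4\}.
\]
In the example above $I\le1/n$. The inequality remains true when arbitrary
penalties are subtracted inside the maxima on both sides, and in this form it
has a converse: for \emph{every} $\Phi$ the best possible factor is $L+I$, up
to a universal constant. Without penalties the best factor can be smaller by at
most $c\sqrt{\ln(en)}$. We also disprove the relaxation suggested by Maurer and
determine by how much it fails.

The plan of the proof, symmetrization followed by Talagrand's comparison
theorem, is that of Maurer (2015), and the passage to Rademacher averages is a
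short application of the theorem of Bednorz and Lata\l a (2014). The main new
step is a decoupling lemma. It is needed because in
$\Phi(f(\X))-\Phi(g(\X))$ every argument is both random and displaced, whereas
the definition of $I$ keeps these roles apart. Our universal constant is large,
so (\ref{mp}) remains numerically preferable when $J$ is comparable to $L$.
Unlike (\ref{mp}), our results need the domain of $\Phi$ to be convex.\bigskip

Section 2 contains the statements and three examples, and Section 3 the proofs.

\section{Main results}

Throughout, $U\subset\R^d$ is a compact convex set with nonempty interior, the
setting of the introduction being $U=[0,1]$. The euclidean norm is $\|\cdot\|$,
and $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt
norms. All functions are measurable. Universal constants are written $c$; they
may differ between occurrences and never depend on $n$ or $d$. The subgaussian
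constant $\tau(\xi)$ of a bounded random variable $\xi$ is the least $\tau\ge0$
such that
\[
\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2\tau^2/2}
\quad\text{for all }\lambda\in\R .
\]

For $\Phi:U^n\to\R$ let $L=L(\Phi)$ be the least number such that
$|\Phi(s)-\Phi(t)|\le L\sum_k\|s_k-t_k\|$ on $U^n$. We always assume
$L<\infty$. If $A\subseteq\{1,\dots,n\}$, $s\in U^A$ and $z\in U^{A^c}$, then
$(s,z)$ is the point of $U^n$ with these coordinates. The \emph{interaction
seminorm} $I=I(\Phi)$ is the least number such that
\begin{equation}
\tau\big(\Phi(s,S)-\Phi(t,S)\big)\le I\,\|s-t\|
\label{defI}
\end{equation}
for all $A$, all $s,t\in U^A$ and all families $S=(S_l)_{l\notin A}$ of
independent $U$-valued random variables. It vanishes exactly when $\Phi$ is a
sum of functions of single arguments.

\begin{theorem}
\label{main}
Let $\X=(X_1,\dots,X_n)$ have independent components in $\mathcal X$, let $\F$
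be a finite class of functions $f:\mathcal X\to U$, and let $\Phi:U^n\to\R$.
Then
\begin{equation}
\E\max_{f\in\F}Z_f\le c\,(L+I)\,\E R(\F(\X)),
\label{plain}
\end{equation}
where $\F(\X)\subset\R^{dn}$. More generally, for all real numbers
$(a_f)_{f\in\F}$,
\begin{equation}
\E\max_{f\in\F}\,[Z_f-a_f]\le
\E\max_{f\in\F}\big[c\,(L+I)\langle\epsilon,f(\X)\rangle-a_f\big].
\label{penal}
\end{equation}
For $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\F$
satisfies
\begin{equation}
\E\Phi(f(\X'))\le\Phi(f(\X))+c\,(L+I)\,\E R(\F(\X))
+L\diam(U)\sqrt{\frac{n\ln(1/\delta)}{2}}.
\label{gen}
\end{equation}
\end{theorem}

To state the converse, consider the inequality
\begin{equation}
\E\max_{f\in\F}\,[Z_f-a_f]\le
\E\max_{f\in\F}\big[K\langle\gamma,f(\X)\rangle-a_f\big].
\label{defK}
\end{equation}
Let $K^*(\Phi)$ be the least $K\ge0$ for which it holds for all $\mathcal X$,
$\X$, $\F$ and $(a_f)$ as in Theorem \ref{main}. Define $K(\Phi)$ in the same
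way with $a_f=0$, so that $K(\Phi)$ is the best possible factor in
(\ref{maurer}) and (\ref{mp}). Finally let
$\Phi^{\oplus N}(s^1,\dots,s^N)=\sum_j\Phi(s^j)$ be the statistic on $U^{nN}$
which sums $\Phi$ over $N$ batches.

\begin{theorem}
\label{converse}
For every $\Phi:U^n\to\R$,
\begin{equation}
\max\{L,I\}\le K^*(\Phi)\le\sup_NK(\Phi^{\oplus N})\le c\,(L+I)
\label{exact}
\end{equation}
and
\begin{equation}
L+\frac{I}{\sqrt{\ln(en)}}\le c\,K(\Phi).
\label{uptolog}
\end{equation}
\end{theorem}

The next result serves to estimate $I$. For $U=[0,1]$, continuously
differentiable $\Phi$ and $s,y,z\in[0,1]^n$, let $D(s,y,z)$ be the matrix with
zero diagonal and entries
\[
D_{kl}=D^l_{y_lz_l}\partial_k\Phi(s),\qquad k\ne l .
\]
If $\Phi$ is twice differentiable, let $H(s)$ be its Hessian with the diagonal
replaced by zeros, and let $\bar H$ be the matrix with entries
$\|H_{kl}\|_\infty$.

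\begin{theorem}
\label{criteria}
Always $I\le J/4$. If $U=[0,1]$ and $\Phi$ is continuously differentiable, then
\begin{equation}
I\le\tfrac12\sup_{s,y,z}\|D(s,y,z)\|_\op .
\label{opcrit}
\end{equation}
If moreover $\Phi$ is twice differentiable, then
$I\le\frac12\min\{M,\|\bar H\|_\op\}$.
\end{theorem}

The relaxation suggested by Maurer (2015) would replace $M$ in (\ref{maurer})
by $M_\HS=\sup_s\|H(s)\|_\HS$. We also consider the still smaller quantity
$M_\op=\sup_s\|H(s)\|_\op$.

\begin{theorem}
\label{pointwise}
Let $U=[0,1]$.

(i) Every twice differentiable $\Phi$ satisfies $I\le\frac12n^{1/4}M_\op$, and
therefore $K(\Phi)\le c\,(L+n^{1/4}M_\op)$.

(ii) For every $n\ge2$ there is a smooth $\Phi:\R^n\to\R$ with
$L\le cn^{-1/2}$ and $M_\HS\le cn^{-1/4}$, even with suprema taken over $\R^n$,
such that $K(\Phi)\ge2/5$.
\end{theorem}

Remarks:

1. By Theorem \ref{criteria}, inequality (\ref{plain}) implies (\ref{maurer})
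and, on convex domains, (\ref{mp}), up to the constant. The matrix $\bar H$ is
symmetric, so $\|\bar H\|_\op$ is at most its largest row sum. Hence it is
enough that $L$ and $\sum_{l\ne k}\|\partial_{lk}\Phi\|_\infty$ be of order
$1/n$, however the latter sum is distributed among its terms.

2. Penalties occur in model selection and in offset Rademacher averages (Liang
et al 2015). They also carry tail information. Suppose $0\in U$, and let $\xi$
and $\eta$ be the maxima on the left and right of (\ref{penal}). Adjoining the
zero function with penalty $-b$ gives $\E\max\{\xi,b\}\le\E\max\{\eta,b\}$ for
all real $b$. Therefore $\E\varphi(\xi)\le\E\varphi(\eta)$ for every
nondecreasing convex $\varphi$, as in the classical symmetrization lemma for
sums.

3. The chain (\ref{exact}) is also an optimality statement about the original,
unpenalized inequality. Any functional of $\Phi$ which can replace $c(L+M)$ in
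(\ref{maurer}), and which does not grow under summation over batches, is at
least $\max\{L,I\}$. The lower bounds use observations which are not
identically distributed, as is allowed in (\ref{maurer}) and (\ref{mp}).

4. The proof of (\ref{uptolog}) uses only classes of two functions. So a
Gaussian bound for such classes implies a Rademacher bound for all classes, at
the cost of a factor $c\sqrt{\ln(en)}$.

5. Theorem \ref{pointwise} shows that, with either pointwise norm in place of
$M$, the constant in (\ref{maurer}) must be replaced by a factor of exact order
$n^{1/4}$. We will see that the high probability version of the suggested
relaxation fails as well.\bigskip

We turn to examples, all with $U=[0,1]$. Take an $r$-regular graph on
$\{1,\dots,n\}$ with edge set $E$, and the incomplete sample variance
\[
\Phi(s)=\frac1{nr}\sum_{\{k,l\}\in E}(s_k-s_l)^2 .
\]
Here $L\le2/n$, $M=2/\sqrt{nr}$ and $J=2/r$, while $\|\bar H\|_\op=2/n$ gives
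$I\le1/n$. For a class with averages of order $\sqrt n$, the bounds
(\ref{maurer}), (\ref{mp}) and (\ref{plain}) are of order $1/\sqrt r$,
$\sqrt n/r$ and $1/\sqrt n$ respectively.

That statistic could also be treated by splitting $E$ into matchings. The next
one is in general not a sum of local terms. Let $B$ be any symmetric matrix
with eigenvalues at least $1$, and let
\[
\Phi(s)=\frac1n\ln\det(B+\diag s),
\]
the complexity term in the likelihood of a Gaussian process with additional
noise variances $s_k$. With $C=(B+\diag s)^{-1}$ we have
$\partial_k\Phi=C_{kk}/n$ and $0\le C_{kk}\le1/(1+s_k)$, so $L\le1/n$. By the
Sherman--Morrison formula, replacing $s_l$ by $s_l+h\in[0,1]$ lowers $C_{kk}$
by $C_{kl}^2\,h/(1+hC_{ll})$. The denominator is at least $1/2$, and the
fraction $h/(1+hC_{ll})$ lies in $[-2s_l,1-s_l]$. Hence
$|D_{kl}|\le2C_{kl}^2/n$. Since $\sum_lC_{kl}^2=(C^2)_{kk}\le1$ and $C$ is
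symmetric, $\|D\|_\op\le2/n$, and so $I\le1/n$ for every $B$. In contrast, $M$
is of order $n^{-1/2}$ and $J$ is of order $1$ already when $B$ is block
diagonal with blocks
$\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$.

For a statistic which is not differentiable, take the L-statistic
\[
\Phi(s)=\frac1n\sum_iW(i/n)\,s_{(i)},
\]
where $s_{(1)}\le\dots\le s_{(n)}$ are the ordered arguments and $W$ is
absolutely continuous on $[0,1]$. Then $L\le\|W\|_\infty/n$. For almost all
$s,t,z$,
\[
\Phi(s,z)-\Phi(t,z)=\frac1n\int_0^1\sum_{k\in A}(s_k-t_k)\,
W(\rho_k(\theta)/n)\,d\theta ,
\]
where $\rho_k(\theta)$ is the rank of the $k$-th coordinate of
$(t+\theta(s-t),z)$. Changing one $z_l$ shifts each of these distinct ranks by
at most one, all in the same direction. Now
$\sum_{i<n}\big(W(\frac{i+1}n)-W(\frac in)\big)^2\le\|W'\|_{L^2}^2/n$, so the
displayed quantity changes by at most $n^{-3/2}\|W'\|_{L^2}\|s-t\|$. By
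continuity this holds for all arguments, and the bounded difference inequality
gives $I\le\|W'\|_{L^2}/(2n)$. The bound of Maurer and Pontil (2019) has
$\|W'\|_\infty$ in this place. For a trimmed mean smoothed over a window of
width $\zeta$, their factor $1/\zeta$ becomes $1/\sqrt\zeta$.

\section{The proofs}

We use the following standard properties of $\tau$ (see Buldygin and Kozachenko
2000, and Boucheron et al 2013, Chapter 2).

\begin{itemize}
\item[(T1)] $\tau$ is a seminorm, $\Var\xi\le\tau(\xi)^2$, and $\tau(\xi)$ is
at most half the length of any interval containing the values of $\xi$. In
particular $\tau$ is continuous under uniform convergence. By Jensen's
inequality, an upper bound on $\tau$ is preserved by averaging over a parameter
and by conditional expectation.

\item[(T2)] If the conditional law of $\xi$ given $\mathcal G$ almost surely
has subgaussian constant at most $b$, then
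$\tau(\xi)^2\le b^2+\tau(\E[\xi|\mathcal G])^2$. In particular $\tau^2$ is
subadditive on independent variables.

\item[(T3)] $\E\max_{j\le m}(\xi_j-\E\xi_j)\le\sqrt{2\ln m}\,\max_j\tau(\xi_j)$.
If $\E e^{\xi^2}\le e^2$, then $\tau(\xi)\le c$.
\end{itemize}

We also need two concentration inequalities. These are Theorems 5.5 and 6.5 in
Boucheron et al (2013), the second in the exponential moment form which its
proof by the entropy method provides.

\begin{theorem}
\label{conc}
(i) If $F:\R^n\to\R$ is bounded and $b$-Lipschitz, then $\tau(F(\gamma))\le b$.

(ii) If $F$ is a bounded function on a product space and $S$ has independent
components, then
\[
\tau(F(S))^2\le\frac14\sup_z\sum_l\sup_{y,y'}\big(D^l_{yy'}F(z)\big)^2 .
\]
\end{theorem}

The two deep ingredients are the comparison theorem of Talagrand (1987; see
also van Handel 2025, Theorem 1.3) and Theorem 1.1 of Bednorz and Lata\l a
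(2014), in this order.

\begin{theorem}
\label{deep}
Let $T\subset\R^m$ be finite.

(i) If $(Y_t)_{t\in T}$ is a centered process with
$\tau(Y_t-Y_{t'})\le b\|t-t'\|$ for all $t,t'\in T$, then
$\E\max_{t\in T}Y_t\le cb\,G(T)$.

(ii) Every $t\in T$ can be written as $t=t'+t''$ in such a way that
$\max_{t\in T}\|t'\|_1\le cR(T)$ and $G(\{t'':t\in T\})\le cR(T)$.
\end{theorem}

We begin by parametrizing the product laws on $\{-1,1\}^n$. Let
\[
p(x)=\frac{1+\sin\pi x}2\quad\text{for }|x|\le\tfrac12,
\]
with $p(x)=0$ for $x<-1/2$ and $p(x)=1$ for $x>1/2$. Then $p$ is continuously
differentiable, $p(-x)=1-p(x)$ and $p'=\pi\sqrt{p(1-p)}$. For $y\in\R^n$ let
$P_y$ be the product law with $P_y\{\sigma_k=1\}=p(y_k)$, and let $\E_y$ and
$\Var_y$ refer to this law. This is the classical variance stabilizing
parametrization, and the first lemma is the Cram\'er--Rao inequality for it.

\begin{lemma}
\label{rao}
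For every $Q:\{-1,1\}^n\to\R$ we have $\|\nabla_y\E_yQ\|^2\le\pi^2\Var_yQ$.
The $l$-th partial derivative vanishes if $|y_l|\ge1/2$.
\end{lemma}

\begin{proof}
If $|y_l|\ge1/2$ then $p'(y_l)=0$. For the other indices put $p_l=p(y_l)$ and
$\chi_l=(1_{\{\sigma_l=1\}}-p_l)/\sqrt{p_l(1-p_l)}$. Then
\[
\partial_l\E_yQ=p'(y_l)\big(\E_y[Q|\sigma_l=1]-\E_y[Q|\sigma_l=-1]\big)
=\pi\,\E_y[Q\chi_l].
\]
The $\chi_l$ are centered and orthonormal under $P_y$, so Bessel's inequality
gives the claim.
\end{proof}

Now comes the decoupling lemma. Choosing a random set of summands is familiar
from the decoupling of quadratic forms (see Vershynin 2018, Section 6.1). Here
the choice is made to depend in a Lipschitz way on a Gaussian vector, so that
the conditional mean can be controlled too. Sums of a similar kind, under
entrywise difference conditions, appear in the theory of algorithmic stability
(Bousquet et al 2020, Nguyen-Cung and Nguyen 2026).

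\begin{lemma}
\label{decoupling}
Let $g_1,\dots,g_n:\{-1,1\}^n\to\R$ and $\alpha,\beta\ge0$ satisfy

(a) $\sum_k\|g_k\|_\infty^2\le\alpha^2$;

(b) $\tau(\sum_{k\in A}w_kg_k)\le\beta$ for every $A$ and $w\in[0,1]^A$, under
every product law for which the coordinates in $A$ are deterministic.

Then $\tau(\sum_kg_k)\le3\alpha+10\beta$ under the uniform law.
\end{lemma}

\begin{proof}
Draw a standard normal $\gamma\in\R^n$, and then draw $\sigma$ from $P_\gamma$.
The pairs $(\gamma_k,\sigma_k)$ are independent, and each has the same law as
its negative. Hence $\sigma$ is uniform and independent of
$(|\gamma_k|)_{k\le n}$. Define
\[
w(x)=\min\{(|x|-\tfrac12)_+,\,1\},\qquad
\xi=\sum_kw(\gamma_k)\,g_k(\sigma).
\]
Then $\E[\xi|\sigma]=\bar w\sum_kg_k(\sigma)$, where
$\bar w=\int_{1/2}^{3/2}\Pr\{|\gamma_1|>x\}\,dx=0.336\ldots>1/3$. By (T1),
\begin{equation}
\tau\Big(\sum_kg_k(\sigma)\Big)\le3\,\tau(\xi).
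\label{three}
\end{equation}

Next condition on $\gamma=y$, and let $A=\{k:|y_k|>1/2\}$. Under $P_y$ the
coordinates in $A$ are deterministic, and $w(y_k)=0$ for $k\notin A$. So $\xi$
equals $Q=\sum_{k\in A}w(y_k)g_k$, which by (b) has subgaussian constant at most
$\beta$ under $P_y$. In particular $\Var_yQ\le\beta^2$.

It remains to control the conditional mean $\Theta(y)=\sum_kw(y_k)\E_yg_k$,
which is a bounded, locally Lipschitz function. At a point $y$ with no $|y_k|$
equal to $1/2$ or $3/2$, the product rule gives
\[
\nabla\Theta(y)=\big(w'(y_k)\,\E_yg_k\big)_{k\le n}
+\nabla_x\E_xQ\,\big|_{x=y},
\]
where $Q$ is held fixed in the second term. The first vector is supported on
$A$ and has norm at most $\alpha$, by (a). By Lemma \ref{rao} the second is
supported on $A^c$ and has norm at most $\pi\beta$. Thus $\Theta$ is
$\sqrt{\alpha^2+\pi^2\beta^2}$-Lipschitz. Theorem \ref{conc}(i) and (T2) give
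$\tau(\xi)^2\le\alpha^2+(1+\pi^2)\beta^2$. Since $3\sqrt{1+\pi^2}<10$, the lemma
follows from (\ref{three}).
\end{proof}

We write points of $U^{2n}$ as $u=(u_k^{+1},u_k^{-1})_{k\le n}$, and for
$\sigma\in\{-1,1\}^n$ we put $u^\sigma=(u_k^{\sigma_k})_{k\le n}\in U^n$.

\begin{lemma}
\label{increment}
If $u,v\in U^{2n}$ and $\sigma$ is uniform, then
\[
\tau\big(\Phi(u^\sigma)-\Phi(v^\sigma)\big)\le(3L+10I)\,\|u-v\| .
\]
\end{lemma}

\begin{proof}
We may assume that $\Phi$ is smooth. Indeed, extend it continuously to
$\R^{dn}$, let $\zeta$ have a smooth density supported in $U^n$, and put
$\Phi_\eta(s)=\E\Phi((1-\eta)s+\eta\zeta)$ for $0<\eta<1$. These functions are
smooth and converge to $\Phi$ uniformly on $U^n$ as $\eta\to0$. For fixed
$\zeta$ the substitution acts on each argument separately, as a contraction of
$U$ into itself. So $L(\Phi_\eta)\le L$ and, by (T1), $I(\Phi_\eta)\le I$.

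Let $e=u-v$, fix $\theta\in(0,1)$, and put $x=v+\theta e$ and
\[
g_k(\sigma)=\big\langle\partial_k\Phi(x^\sigma),e_k^{\sigma_k}\big\rangle ,
\]
where $\partial_k$ is the gradient in the $k$-th argument. Then
$|g_k(\sigma)|\le L\|e_k^{\sigma_k}\|$, so condition (a) of Lemma
\ref{decoupling} holds with $\alpha=L\|e\|$.

To check (b), take $A$, $w\in[0,1]^A$ and a product law under which
$(\sigma_k)_{k\in A}$ is deterministic. For $0<h<1-\theta$ set
\[
t_k=x_k^{\sigma_k},\quad s_k=t_k+hw_ke_k^{\sigma_k}\quad(k\in A),
\qquad S_l=x_l^{\sigma_l}\quad(l\notin A).
\]
The points $s$ and $t$ are deterministic, they lie in $U^A$ by convexity, and
$\|s-t\|\le h\|e\|$. The $S_l$ are independent. By (\ref{defI}),
\[
\tau\big(h^{-1}[\Phi(s,S)-\Phi(t,S)]\big)\le I\|e\| .
\]
As $h\to0$ this difference quotient tends to $\sum_{k\in A}w_kg_k(\sigma)$ for
each of the finitely many $\sigma$. So (b) holds with $\beta=I\|e\|$.

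Lemma \ref{decoupling} now gives $\tau(\sum_kg_k)\le(3L+10I)\|e\|$ for every
$\theta$. The integral of $\sum_kg_k(\sigma)$ over $\theta\in(0,1)$ is
$\Phi(u^\sigma)-\Phi(v^\sigma)$, and (T1) finishes the proof.
\end{proof}

Penalties are introduced by tensorization. This idea is due to Liu (2025), and
van Handel (2025) used it to add penalties to Theorem \ref{deep}(i). We include
a direct proof of the form we need.

\begin{lemma}
\label{lifting}
Suppose that for every $N$ the statistic $\Phi^{\oplus N}$ satisfies
(\ref{defK}) with zero penalties and the same $K$, for all samples and classes.
Then $\Phi$ satisfies (\ref{defK}) with arbitrary penalties. The same is true
with $\epsilon$ in place of $\gamma$.
\end{lemma}

\begin{proof}
Let $V_f=K\langle\gamma,f(\X)\rangle$, respectively
$V_f=K\langle\epsilon,f(\X)\rangle$, and let $(\X^j,Z^j,V^j)$, $j\le N$, be
independent copies of $(\X,Z,V)$. Regard $(f_1,\dots,f_N)\in\F^N$ as the
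function $(j,x)\mapsto f_j(x)$, evaluated on the sample $((j,X^j_k))_{j,k}$.
Partition $\F^N$ into classes $\F_b$ according to the value $b$ of
$\sum_ja_{f_j}$. There are at most $(N+1)^{|\F|}$ classes. Put
\[
\xi_b=\max_{\F_b}\sum_j(Z^j_{f_j}-a_{f_j}).
\]
The total penalty is constant on $\F_b$, so the hypothesis gives
\[
\E\xi_b\le\E\max_{\F_b}\sum_j(V^j_{f_j}-a_{f_j})\le N\,\E\max_{f\in\F}(V_f-a_f).
\]
Replacing one $\X^j$ changes $\xi_b$ by at most $2\|\Phi\|_\infty$, so
$\tau(\xi_b)\le\sqrt N\|\Phi\|_\infty$ by Theorem \ref{conc}(ii). By (T3),
\[
N\,\E\max_{f\in\F}(Z_f-a_f)=\E\max_b\xi_b
\le\max_b\E\xi_b+\|\Phi\|_\infty\sqrt{2N|\F|\ln(N+1)} .
\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $u\in U^{2n}$ let $Y_u=\Phi(u^\sigma)-\Phi(u^{-\sigma})$, with $\sigma$
uniform and independent of the samples. Let
$T=\{(f(X_k'),f(X_k))_{k\le n}:f\in\F\}\subset U^{2n}$. The law of $(\X,\X')$ is
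invariant under exchanging $X_k$ with $X_k'$ for any set of indices. Together
with Jensen's inequality this gives
\begin{equation}
\E\max_fZ_f\le\E\max_f\big[\Phi(f(\X'))-\Phi(f(\X))\big]
=\E\,\E_\sigma\max_{u\in T}Y_u .
\label{symm}
\end{equation}
Fix $\X$ and $\X'$. The process $Y$ is centered. By Lemma \ref{increment} and
the definition of $L$, all $u,v\in U^{2n}$ satisfy
\begin{equation}
\tau(Y_u-Y_v)\le(6L+20I)\|u-v\|,\qquad
|Y_u-Y_v|\le L\sum_{k}\sum_{i=\pm1}\|u_k^i-v_k^i\| .
\label{twobounds}
\end{equation}

Decompose each $u\in T$ as $u'+u''$ according to Theorem \ref{deep}(ii). The
point $u''$ need not lie in $U^{2n}$, so let $\Pi$ be the map which applies the
nearest point projection onto $U$ to each of the $2n$ entries. This projection
is a contraction and fixes $U$, so
\[
\sum_{k,i}\|u_k^i-(\Pi u'')_k^i\|\le\sum_{k,i}\|(u')_k^i\|\le\|u'\|_1\le cR(T).
\]
By the second bound in (\ref{twobounds}), $Y_u\le Y_{\Pi u''}+cLR(T)$. By the
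first, and because $\Pi$ is a contraction, Theorem \ref{deep}(i) applies to the
process $u''\mapsto Y_{\Pi u''}$ with $b=6L+20I$. Therefore
\[
\E_\sigma\max_{u\in T}Y_u\le cLR(T)+c\,(L+I)\,G(\{u'':u\in T\})
\le c\,(L+I)R(T).
\]
Since $R(T)\le R(\F(\X))+R(\F(\X'))$, inserting this in (\ref{symm}) proves
(\ref{plain}).

For $\Phi^{\oplus N}$ the random variable in (\ref{defI}) is a sum of $N$
independent variables of the same form for $\Phi$. So (T2) gives the second of
the inequalities
\begin{equation}
L(\Phi^{\oplus N})\le L(\Phi),\qquad I(\Phi^{\oplus N})\le I(\Phi),
\label{tensor}
\end{equation}
and the first is clear. Hence (\ref{plain}) holds for all $\Phi^{\oplus N}$ with
the same factor, and Lemma \ref{lifting} yields (\ref{penal}).

Finally, replacing one $X_k$ changes $\Psi=\max_fZ_f$ by at most $L\diam(U)$.
Theorem \ref{conc}(ii) and Markov's inequality bound $\Psi-\E\Psi$ by the last
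term of (\ref{gen}), with probability at least $1-\delta$. With (\ref{plain})
this proves (\ref{gen}).
\end{proof}

For (\ref{uptolog}) we must pass from first moments to subgaussian tails. The
proof of the next lemma combines a John--Nirenberg stopping argument with a
martingale of product laws, in the spirit of stochastic localization (see Chen
and Eldan 2022).

\begin{lemma}
\label{bmo}
Let $F$ be a bounded function of at most $n$ variables with $\E|F-\E F|\le1$
under every product law. Then $\tau(F)\le c\sqrt{\ln(en)}$ under every product
law.
\end{lemma}

\begin{proof}
Adding dummy variables, we may assume that there are $n$ of them. Let $S$ have
independent components and let $S'$ be an independent copy. By (T1),
$\tau(F(S))\le\tau(F(S)-F(S'))$. The last difference has the law of
$F(u^\sigma)-F(u^{-\sigma})$, where $u=(S_k,S_k')_{k\le n}$ and $\sigma$ is
uniform. Given $u$ this is centered, and $\sigma\mapsto F(u^\sigma)$ inherits
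the hypothesis. By (T1) and (T2) it suffices to treat $F:\{-1,1\}^n\to\R$ and to
bound $\tau(F)$ under the uniform law.

Let $V<\infty$ be the supremum of $\Var F$ over product laws. The hypothesis,
applied to the uniform law on an edge of the cube, shows that $F$ changes by at
most $2$ along each edge. Under any product law, the martingale
$\xi_k=\E[F|\sigma_1,\dots,\sigma_k]-\E F$ therefore has increments bounded by
$2$. Let $\kappa$ be the first $k$ with $|\xi_k|>2$, or $n$ if there is none.
Then $|\xi_\kappa|\le4$ and $\E|\xi_\kappa|\le\E|\xi_n|\le1$, so
$\E\xi_\kappa^2\le4$ and $\Pr\{\kappa<n\}\le1/2$. Given
$\sigma_1,\dots,\sigma_\kappa$ the law of $\sigma$ is again a product law, and
so
\[
\Var F\le\E\xi_\kappa^2+V\Pr\{\kappa<n\}\le4+V/2 .
\]
Thus $V\le8$, and by Lemma \ref{rao} the map $y\mapsto\E_yF$ is $9$-Lipschitz.
Since $F(\sigma)=\E_yF$ at $y=\sigma/2$, it follows that
\begin{equation}
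|F(\sigma)-F(\sigma')|\le9\,|\{k:\sigma_k\ne\sigma_k'\}|^{1/2}.
\label{holder}
\end{equation}

For $q\in[0,1]^n$ let $\bar F(q)$ be the mean of $F$ under the product law with
$\Pr\{\sigma_k=1\}=q_k$. We define random vectors $q^0,q^1,\dots$, starting from
$q^0_k=1/2$. If $q^j_k\in\{0,1\}$, call the coordinate frozen and set
$q^{j+1}_k=q^j_k$. Otherwise there is a unique $b$ with
$\E p(b+\gamma_1)=q^j_k$, and we set $q^{j+1}_k=p(b+\gamma^j_k)$ with a fresh
standard normal $\gamma^j_k$.

The coordinates are independent martingales, and $\bar F$ is affine in each of
them, so $\bar F(q^j)$ is a martingale. Given the past, $\bar F(q^{j+1})$ is a
$9$-Lipschitz function of $\gamma^j$. With $m=\lceil\log_2n\rceil$, Theorem
\ref{conc}(i) and (T2) give $\tau(\bar F(q^m))\le9\sqrt m$.

In each step an unfrozen coordinate stays unfrozen with probability
$\Pr\{|b+\gamma_1|<1/2\}\le1/2$. So the number $\nu$ of unfrozen coordinates of
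$q^m$ satisfies $\E e^\nu\le(1+(e-1)/n)^n\le e^2$. Now draw $\sigma$ from the
product law with parameters $q^m$. Unconditionally $\sigma$ is uniform, and
$|F(\sigma)-\bar F(q^m)|\le9\sqrt\nu$ by (\ref{holder}). By (T3) this difference
has subgaussian constant at most $c$, and so $\tau(F(\sigma))\le9\sqrt m+c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
The middle inequality in (\ref{exact}) is Lemma \ref{lifting}. The last one
follows from (\ref{plain}), (\ref{tensor}) and $R\le\sqrt{\pi/2}\,G$.

For the lower bounds let $\mathcal X=U\times U$, and let $\F=\{f,g\}$ consist of
the two projections. Take $a_f=b$ and $a_g=0$. Since $Z_g$ and
$\langle\gamma,g(\X)\rangle$ are centered, (\ref{defK}) becomes
\begin{equation}
\E(Z_f-Z_g-b)_+\le\E\big(K\|f(\X)-g(\X)\|\gamma_1-b\big)_+ .
\label{two}
\end{equation}
This holds for all $b$ when $K=K^*(\Phi)$. It holds for $b=0$ when $K=K(\Phi)$,
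and then it implies
\begin{equation}
\E|Z_f-Z_g|\le K(\Phi)\,\E\|f(\X)-g(\X)\| .
\label{first}
\end{equation}

First let $s,t\in U^n$ differ in one argument only. Choose $\X$ so that
$g(\X)=t$, and $f(\X)$ is $s$ or $t$ with equal probability. Then (\ref{first})
reads $|\Phi(s)-\Phi(t)|\le K(\Phi)\|s-t\|$. Hence $L\le K(\Phi)\le K^*(\Phi)$.

Next let $A,s,t,S$ be as in (\ref{defI}), and put $\xi=\Phi(s,S)-\Phi(t,S)$.
Choose $\X$ so that $f(\X)=(t,S)$ and $g(\X)=(s,S)$. Then $Z_f-Z_g=\xi-\E\xi$
and $\|f(\X)-g(\X)\|=\|s-t\|$. For $\lambda>0$ we have
$e^{\lambda x}=\int_\R\lambda^2e^{\lambda b}(x-b)_+\,db$, so integrating
(\ref{two}) gives
\[
\E e^{\lambda(\xi-\E\xi)}\le\exp\big(\lambda^2K^*(\Phi)^2\|s-t\|^2/2\big).
\]
Exchanging $s$ and $t$ covers $\lambda<0$. Thus $I\le K^*(\Phi)$, which
completes (\ref{exact}).

For the same choice, (\ref{first}) says that
$\E|\xi-\E\xi|\le K(\Phi)\|s-t\|$, whatever the product law of $S$. Lemma
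\ref{bmo} gives $I\le c\sqrt{\ln(en)}\,K(\Phi)$, and (\ref{uptolog}) follows.
\end{proof}

In the remaining upper bounds on $I$ we fix $A$ and $s,t\in U^A$, write
$F(z)=\Phi(s,z)-\Phi(t,z)$, and bound $\tau(F(S))$ for an arbitrary $S$ with
independent components.\medskip

\begin{proof}[Proof of Theorem \ref{criteria}]
Passing from $t$ to $s$ one argument at a time, we see that changing one $z_l$
changes $F$ by at most
$(J/n)\sum_{k\in A}\|s_k-t_k\|\le(J/n)\sqrt{|A|}\,\|s-t\|$. There are $n-|A|$
indices $l$, and $|A|(n-|A|)\le n^2/4$. So Theorem \ref{conc}(ii) gives
$I\le J/4$.

In the differentiable case put $v=s-t$. Then $F=\int_0^1F_\theta\,d\theta$,
where $F_\theta(z)=\sum_{k\in A}v_k\,\partial_k\Phi(t+\theta v,z)$. For any $z$
and any $y,y'\in[0,1]^n$, with $D=D((t+\theta v,z),y,y')$,
\[
\sum_{l\notin A}\big(D^l_{y_ly_l'}F_\theta(z)\big)^2
=\sum_{l\notin A}\Big(\sum_{k\in A}v_kD_{kl}\Big)^2\le\|D\|_\op^2\|v\|^2 .
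\]
Theorem \ref{conc}(ii) and (T1) give (\ref{opcrit}).

If $\Phi$ is twice differentiable, then $|D_{kl}|\le\bar H_{kl}$, so
$\|D\|_\op\le\|\bar H\|_\op$. By the mean value inequality the $l$-th column of
$D$ has squared norm at most $\|\sum_{k:k\ne l}(\partial_{lk}\Phi)^2\|_\infty$.
As the Hessian is symmetric, $\|D\|_\op\le\|D\|_\HS\le M$.
\end{proof}

The exponent $1/4$ in Theorem \ref{pointwise} is the one known from the failure
of dimension free concentration for nonconvex Lipschitz functions on the cube
(see Ledoux and Talagrand 1991). In part (ii) we must control the mixed
derivatives as well.\medskip

\begin{proof}[Proof of Theorem \ref{pointwise}]
(i) For $l\notin A$ we have
$\partial_lF(z)=\partial_l\Phi(s,z)-\partial_l\Phi(t,z)$. The $A^c\times A$
block of the Hessian is a block of $H$, so the mean value inequality gives
$\|\nabla F\|\le b:=M_\op\|s-t\|$. With $\rho=n^{1/4}$ it follows that on the
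unit cube
\[
|F(z)-F(z')|\le b\,\|z-z'\|_1^{1/2}\le\frac{b\rho}2+\frac b{2\rho}\|z-z'\|_1 .
\]
Let $F_1(z)=\min_{z'}\big[F(z')+\frac b{2\rho}\|z-z'\|_1\big]$. Then
$0\le F-F_1\le b\rho/2$, and changing one coordinate changes $F_1$ by at most
$b/(2\rho)$. By (T1) and Theorem \ref{conc}(ii),
\[
\tau(F(S))\le\frac{b\rho}4+\frac{b\sqrt n}{4\rho}=\frac{b\,n^{1/4}}2 .
\]
The bound on $K(\Phi)$ follows from Theorem \ref{main}.

(ii) Ignoring one argument if necessary, we may assume $n=2m$. For $x,y\in\R^m$
let $\Phi(x,y)=\phi(x)\psi(y)$, where
\[
\phi(x)=\operatorname{Im}\exp\Big(\frac1{\sqrt m}\sum_kh(x_k)\Big),\qquad
\psi(y)=\frac1m\sum_k\sin(\sqrt m\,y_k),
\]
and $h(r)=\mathrm i\cos\pi r-\sin^2\pi r$. Put $u=m^{-1/2}\sum_k\sin^2\pi x_k$.
The exponential has modulus $e^{-u}$, so for $k\ne l$
\[
|\phi|\le1,\qquad|\partial_k\phi|\le\frac{|h'(x_k)|}{\sqrt m}e^{-u},\qquad
|\partial_{lk}\phi|\le\frac{|h'(x_k)||h'(x_l)|}{m}e^{-u}.
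\]
From $|h'(r)|^2\le5\pi^2\sin^2\pi r$ we get
$\sum_k|h'(x_k)|^2\le5\pi^2\sqrt m\,u$. Therefore
\[
\|\nabla\phi\|^2\le\frac{5\pi^2ue^{-2u}}{\sqrt m}\le\frac c{\sqrt m},\qquad
\sum_{k\ne l}(\partial_{lk}\phi)^2\le\frac{25\pi^4u^2e^{-2u}}m\le\frac cm .
\]
Also $|\psi|\le1$ and $|\partial_k\psi|\le m^{-1/2}$, and the mixed derivatives
of $\psi$ vanish. Hence on all of $\R^n$ the first derivatives of $\Phi$ are
bounded by $c/\sqrt m$, and
\[
\|H\|_\HS^2=\psi^2\sum_{k\ne l}(\partial_{lk}\phi)^2
+2\|\nabla\phi\|^2\|\nabla\psi\|^2\le\frac c{\sqrt m}.
\]

Let $\mathcal X=\{0,1,*\}$. Let $X_1,\dots,X_m$ be uniform on $\{0,1\}$, and let
$X_{m+1}=\dots=X_{2m}=*$. Take $\F=\{f,g\}$, where both functions are the
identity on $\{0,1\}$, $f(*)=m^{-1/2}$ and $g(*)=0$. Then $\|f(\X)-g(\X)\|=1$,
so $G(\F(\X))=1/\sqrt{2\pi}$. Moreover $\Phi(g(\X))=0$ and
$\Phi(f(\X))=\sin(1)\sin\omega$, where $\omega=m^{-1/2}\sum_{k\le m}\cos\pi X_k$
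is a normalized sum of independent signs. By the symmetry of $\omega$,
\[
\E\Psi=\frac{\sin1}2\,\E|\sin\omega|\ge\frac{\sin1}2\,\E\sin^2\omega
=\frac{\sin1}4\Big(1-\cos^m\frac2{\sqrt m}\Big)
\ge\frac{\sin1}4(1-e^{-2})>\frac16 .
\]
Here we used $\cos2<0$ for $m=1$, and $0\le\cos r\le e^{-r^2/2}$ on $[0,\pi/2]$
for $m\ge2$. So $K(\Phi)\ge\sqrt{2\pi}/6>2/5$.
\end{proof}

The same example proves the last claim of Remark 5. Take $m=N^4$, the statistic
$\Phi^{\oplus N}$ and the class $\F^N$. Then $L\le c/\sqrt m$,
$M_\HS\le c\sqrt N m^{-1/4}=c/\sqrt N$, and the Gaussian average is
$N/\sqrt{2\pi}$. For fixed $\delta$, the suggested bound
$c(L+M_\HS)\E G+L\sqrt{mN\ln(1/\delta)}$ is therefore $O(\sqrt N)$. But the
uniform error is a sum of $N$ independent copies of a $[0,1]$-valued variable
with mean above $1/6$, so it exceeds $N/7$ with probability tending to one.

\end{document}
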